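\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}
\usepackage[margin=2cm]{geometry}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{teo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\se}{\subseteq}
\newcommand{\ceq}{\coloneqq}
\newcommand{\F}{\mathcal F}
\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}

\title[Geodesics and small balls for $C^{1,\alpha}$ metrics]{On minimizing geodesics and the diameter of small balls for $C^{1,\alpha}$ sub-Riemannian metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a smooth bracket-generating distribution of step $s$ with a metric of class $C^{1,\alpha}$. We prove that, if $\alpha<1$ is close enough to $1$ in terms of the dimension and of $s$, then almost every unit covector generates a normal extremal which is length-minimizing for short times. Consequently, small balls centered at almost every point have diameter equal to twice the radius. For equiregular distributions in dimension at most four it suffices that $\alpha>1-\frac1{2s}$, and the statement on covectors can fail for every $\alpha<1-\frac1{2s}$.
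\end{abstract}

\maketitle

\section{Introduction}

This paper shows that normal geodesics remain locally minimizing, in an almost everywhere sense, for metrics that are less regular than $C^{1,1}$.

Throughout, $M$ is a smooth $n$-dimensional manifold, $\Delta$ is a \emph{smooth} distribution of constant rank $m\geq2$, and $g$ is a metric on $\Delta$ of class $C^{1,\alpha}$, $0<\alpha<1$. We say that $\Delta$ has step at most $s$ if the brackets of length at most $s$ of horizontal fields span every tangent space. In terms of a local orthonormal frame, the Hamiltonian is $H(\lambda)=\frac12\sum_i\langle\lambda,X_i\rangle^2$. It is of class $C^1$, so the solutions of Hamilton's equations, called \emph{normal extremals}, exist but need not be unique. We call a covector $\lambda\in S^*M\ceq\{H=\frac12\}$ \emph{minimizing} if, for some $r>0$, there is a normal extremal on $[-r,r]$ which equals $\lambda$ at time $0$ and projects to a length-minimizing curve.

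\begin{teo}\label{teo_gen}
For every $n$ and $s$ there exists $\alpha_0(n,s)<1$ with the following property. If $\Delta$ has step at most $s$ and $\alpha>\alpha_0(n,s)$, then
\begin{enumerate}[(i)]
\item almost every $\lambda\in S^*M$ is minimizing;
\item for almost every $q\in M$ there exists $\bar r(q)>0$ such that
\[
\mathrm{diam}(B(q,r))=2r\qquad\text{for every }0<r<\bar r(q).
\]
\end{enumerate}
\end{teo}

The diameter of small balls enters the study of hypersurface measures by S.~Don and V.~Magnani~\cite{DM}. M.~Di Marco, G.~Somma and D.~Vittone~\cite{DSV} proved, by a calibration argument, that it equals $2r$ at every point of a $C^{1,1}$ sub-Riemannian manifold, with no bracket-generating assumption. For continuous structures they obtained the identity up to an error $o(r)$.

Below $C^{1,1}$ the pointwise theory breaks down. Solutions of the geodesic equation need not be locally minimizing~\cite{HW}. Moreover, Di Marco and Somma~\cite[Theorem~1.3]{DS} recently constructed a Riemannian metric on $\R^2$, of class $C^{1,\alpha}$ for all $\alpha<1$, such that $\mathrm{diam}(B(0,r))<2r$ for every $r>0$. Hence the exceptional set in Theorem~\ref{teo_gen} cannot be removed.

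Our next two results identify the critical exponent for (i) in low dimension. We say that $\Delta$ is \emph{of jet type} if, in suitable coordinates $(t,y)$ around each point, it is spanned by
\begin{equation}\label{eq_jet}
Y_0=\pp_t,\qquad Y_i=\sum_{j=0}^{s_i-1}t^j\,\pp_{y_{ij}},\quad i=1,\dots,m-1,
\end{equation}
where $s_i\geq1$ and $1+\sum_is_i=n$. The step is then $s=\max_is_i$. The case $s=1$ is Riemannian geometry.

Every equiregular bracket-generating distribution in dimension $n\leq4$ is of jet type. Indeed, unless $\Delta=TM$, its growth vector is $(2,3)$, $(3,4)$ or $(2,3,4)$. Each of these determines the distribution locally, by the Pfaff--Darboux and Engel normal forms~\cite[Chapter~II]{EDS}.

\begin{teo}\label{teo_jet}
If $\Delta$ is of jet type and has step $s$, then (i) and (ii) hold whenever
\[
\alpha>1-\frac1{2s}\min\Big\{1,\frac4n\Big\}.
\]
In particular, they hold for $\alpha>1-\frac1{2s}$ if $\Delta$ is equiregular of step $s$ and $n\leq4$, and for $\alpha>\max\{\frac12,1-\frac2n\}$ on Riemannian manifolds of any dimension.
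\end{teo}

\begin{teo}\label{teo_sharp}
Let $\Delta$ be the distribution~\eqref{eq_jet} on $\R^n$, of step $s$, and let $\alpha<1-\frac1{2s}$. Then there is a $C^{1,\alpha}$ metric on $\Delta$ whose minimizing covectors form a null set.
\end{teo}

The threshold for (i) is therefore $\frac12$ for Riemannian metrics in dimensions $2,3,4$, it is $\frac34$ on contact $3$-manifolds, and it is $\frac56$ on Engel manifolds. Moreover, no single exponent $\alpha_0<1$ works in (i) for all dimensions and steps. We do not decide the endpoint case, the optimal exponent when $n\geq5$, or the optimal exponent for (ii) alone.

The exponent has a simple explanation. The part of $g$ oscillating at wavelength $w$ has second derivatives of size $w^{\alpha-1}$. Along a typical horizontal curve it stays coherent for a time at most $w^{1/s}$, so square-root cancellation reduces its integral by a factor $w^{1/(2s)}$.

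Such a gain is familiar from velocity averaging~\cite{GLPS}. The closest earlier use of it that we know is by N.~Champagnat and P.-E.~Jabin~\cite{CJ}. They construct a flow for Newton's equation with a bounded force in $H^{3/4}$, and show that their stability estimate requires at least half a derivative. Minimality calls for a different estimate, because an extremal must be compared with \emph{all} nearby curves, including those that follow the oscillations of $g$. We prove that, along almost every extremal, the structure satisfies an integrated second-order Taylor estimate uniformly over all perturbations of bounded variation. This takes the place of the calibration in~\cite{DSV}. It is related to the averaged fields of~\cite{CG}.

The minimality criterion is established in Section~\ref{sec_crit}. Sections~\ref{sec_gen}, \ref{sec_jet} and~\ref{sec_sharp} contain the proofs of the three theorems. The averaging lemma needed for Theorem~\ref{teo_jet} is proved in Appendix~\ref{app}.

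\section{A criterion for minimality}\label{sec_crit}

We write $a\lesssim b$ if $a\leq Cb$, where $C$ may depend on the structure, the chart and the fixed exponents. The \emph{spectrum} of a function is the support of its Fourier transform. We set $d\ceq n-1$ and $k\ceq m-1$.

Fix $\bar\lambda\in S^*M$. Choose coordinates $x=(t,y)\in\R\times\R^d$ such that $dt$ is positive on the velocity $\pp_\lambda H(\bar\lambda)$. Choose a smooth frame $Y_0,\dots,Y_k$ of $\Delta$ with $Y_0t=1$ and $Y_it=0$ for $i\geq1$. For $\theta\in\R^k$ let
\[
Y_\theta\ceq Y_0+\sum_{i=1}^k\theta_iY_i,\qquad \ell(x,\theta)\ceq|Y_\theta(x)|_x,\qquad g_{ab}\ceq g(Y_a,Y_b).
\]
A covector $\lambda=p_0\,dt+p\cdot dy\in S^*M$ satisfies $\langle\lambda,v\rangle\leq|v|_x$ on $\Delta_x$, with equality in the direction of its velocity. Hence, near $\bar\lambda$, the hypersurface $S^*M$ is the graph $p_0=-\HH(t,y,p)$, where
\[
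\HH(x,p)\ceq\max_\theta\big\{\langle p,Y_\theta(x)\rangle-\ell(x,\theta)\big\}.
\]
The maximum point $\theta=\theta(x,p)$ is determined by
\begin{equation}\label{eq_leg}
\langle p,Y_i(x)\rangle=\pp_{\theta_i}\ell(x,\theta),\qquad i=1,\dots,k.
\end{equation}
Since $\pp^2_\theta\ell>0$, both $\theta$ and $\HH$ are smooth functions of $x$, $p$ and the numbers $g_{ab}(x)$. By implicit differentiation, the normal extremals in $S^*M$ near $\bar\lambda$, parametrized by $t$, are exactly the solutions of
\begin{equation}\label{eq_red}
\dot y=\pp_p\HH,\qquad\dot p=-\pp_y\HH .
\end{equation}

We only consider solutions contained in a small convex neighbourhood of $\bar\lambda$ in the variables $(t,y,p)$. They are defined on a fixed compact interval $I$ with $|I|\leq1$. We write $\Gamma(t)\ceq(t,y(t))$, so that $\dot\Gamma=Y_\theta(\Gamma)$. The functions $p$, $\theta$ and $\dot\Gamma$ are uniformly bounded and uniformly Lipschitz in $t$.

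\begin{defi}
A \emph{family} is a finite Borel measure $\eta$ on the set of these solutions such that, for every $t\in I$, the law of $(y(t),p(t))$ is at most Lebesgue measure.
\end{defi}

The following construction is standard, see e.g.~\cite{Amb}.

\begin{lem}\label{lem_fam}
If $I$ is a small interval centered at the $t$-coordinate of $\bar\lambda$ and $W$ is a small ball centered at its $(y,p)$-coordinates, then for every $t_0\in I$ there is a family for which the law of $(y(t_0),p(t_0))$ is Lebesgue measure on $W$.
\end{lem}

\begin{proof}
Mollify the $g_{ab}$. The corresponding flows~\eqref{eq_red} preserve $dy\,dp$. Push Lebesgue measure on $W$ forward to the trajectories starting at time $t_0$. These are equi-Lipschitz, so a subsequence of the resulting measures converges weakly. The bounds on the laws pass to the limit. The limit is carried by solutions because the vector fields converge uniformly.
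\end{proof}

Call a solution \emph{locally minimizing} if all sufficiently short subarcs of $\Gamma$ are length-minimizing. By the Arzel\`a--Ascoli theorem, the minimizing covectors form a countable union of closed sets. By Fubini's theorem, (i) therefore holds near $\bar\lambda$ as soon as the families of Lemma~\ref{lem_fam} are carried by locally minimizing solutions.

Moreover, (i) implies (ii). Again by Fubini's theorem, almost every $q$ is then the midpoint of a minimizer of some length $2\bar r$. For $r'<r<\bar r$, its two points at distance $r'$ from $q$ belong to $B(q,r)$ and are $2r'$ apart.

For $0<w\leq\frac12$, let $\F_w$ be the set of functions $\psi$ on $\R^n$ with spectrum in $\{\frac1{2w}\leq|\xi|\leq\frac2w\}$ and $|\psi(x)|\leq(1+|x|)^{-n}$. Bounded translations and the operators $w\pp_i$ map $\F_w$ into $C\F_w$. If $f\in C^{\alpha}$ has compact support, its Littlewood--Paley decomposition is $f=f_0+\sum_{j\geq1}f_j$, where $f_0$ has bounded derivatives and $f_j\in C2^{-j\alpha}\F_{2^{-j}}$. If $f\in C^{1,\alpha}$, then $f_j\in C2^{-j(1+\alpha)}\F_{2^{-j}}$.

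We will study estimates of the form
\begin{equation}\label{eq_X}
\int\Big|\int_J\psi(\Gamma(t))\,dt\Big|^2d\eta\leq\mathsf B\,|J|\qquad\text{for all $\psi\in\F_w$ and all intervals }J\se I.
\end{equation}

\begin{defi}
A family has \emph{gain} $\beta\in(0,\frac12]$ if~\eqref{eq_X} holds for every $w$ with $\mathsf B=Cw^{2\beta}$.
\end{defi}

For an absolutely continuous function $h$ on an interval $J$, let $\|h\|_J\ceq\max_J|h|+\int_J|\dot h|$. This norm is submultiplicative, and integration by parts gives
\begin{equation}\label{eq_parts}
\Big|\int_JhF\Big|\leq\|h\|_J\,\sup_{J'\se J}\Big|\int_{J'}F\Big|,
\end{equation}
the supremum being over subintervals. Define the maximal function
\[
\MM_\rho\psi(\Gamma)\ceq\sup\Big\{\Big|\int_J\psi(\Gamma(t)+h(t))\,dt\Big|:\ J\se I,\ h:J\to\R^n,\ \|h\|_J\leq\rho\Big\}.
\]
It is lower semicontinuous in $\Gamma$, hence measurable.

\begin{lem}\label{lem_max}
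Suppose that~\eqref{eq_X} holds for some $w$ and $\mathsf B$. Then, for $\psi\in\F_w$ and $1\leq R\leq1/w$,
\[
\|\MM_{Rw}\psi\|_{L^2(\eta)}\lesssim|\log w|\,\mathsf B^{1/2}R^{n/2}+R^2w .
\]
\end{lem}

\begin{proof}
Extend $\Gamma$ affinely beyond $I$, keeping $\dot\Gamma$ Lipschitz. Given $h$ with $\|h\|_J\leq Rw$, divide $J$ into $O(R)$ intervals $J_i$ of length at most $1/R$, on each of which the variation of $h$ is at most $w$.

We first remove the component of $h$ along the curve. Let $a$ be the left endpoint of $J_i$ and let $\sigma$ be the $t$-component of $h(a)$. The function $\Gamma(t)+h(t)-\Gamma(t+\sigma)$ has size $O(Rw)$ and variation $O(w)$ on $J_i$, and its $t$-component vanishes at $a$. Changing variable from $t$ to $t+\sigma$, we get
\[
\int_{J_i}\psi(\Gamma+h)=\int_{J_i\cap(J_i+\sigma)}\psi(\Gamma+z_i+e_i)+O(Rw).
\]
Here $\|e_i\|\lesssim w$, and $z_i$ belongs to the set $Z$ of points of $\{0\}\times w\mathbb Z^d$ with norm at most $CRw$. Notice that $\#Z\lesssim R^{n-1}$.

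For a multi-index $b$ and $z\in Z$, the function $\psi_{b,z}\ceq(w\pp)^b\psi(\cdot+z)$ belongs to $C^{|b|+1}\F_w$. By Taylor expansion in $e_i$ and~\eqref{eq_parts}, the last integral is bounded by
\[
\sum_b\frac{C^{|b|}}{b!}\sup_{J'\se J_i}\Big|\int_{J'}\psi_{b,z_i}(\Gamma)\Big| .
\]
Let $\mathcal D$ be the set of dyadic subintervals of $I$ of length at least $w$. Up to a set of length $O(w)$, each $J'$ is a disjoint union of $O(|\log w|)$ elements of $\mathcal D$. The $J_i$ do not overlap, so two applications of the Cauchy--Schwarz inequality yield
\[
\MM_{Rw}\psi(\Gamma)\lesssim(R|\log w|)^{1/2}\sum_b\frac{C^{|b|}}{b!}\Big(\sum_{z\in Z}\sum_{Q\in\mathcal D}\Big|\int_Q\psi_{b,z}(\Gamma)\Big|^2\Big)^{1/2}+R^2w .
\]
We conclude by~\eqref{eq_X}, since $\sum_{Q\in\mathcal D}|Q|\lesssim|\log w|$.
\end{proof}

\begin{prop}\label{prop_crit}
If $\eta$ has gain $\beta$ and $1-\alpha<\beta\min\{1,4/n\}$, then $\eta$-almost every solution is locally minimizing.
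\end{prop}

\begin{proof}
\emph{Step 1.} Let $f\in C^{1,\alpha}(\R^n)$ have compact support. We claim that for $\eta$-almost every solution there is $T(\Gamma)<\infty$ such that
\begin{equation}\label{eq_taylor}
\Big|\int_J\big(f(\Gamma+h)-f(\Gamma)-\nabla f(\Gamma)\cdot h\big)\,dt\Big|\leq T(\Gamma)\|h\|_J^2\qquad\text{whenever $J\se I$ and }\|h\|_J\leq1 .
\end{equation}
The claim is clear for $f_0$. Consider $f_j$ and let $w=2^{-j}$.

If $\|h\|_J\leq w$, Taylor's formula with integral remainder and~\eqref{eq_parts} bound the contribution of $f_j$ by $C\MM_w(D^2f_j)\|h\|^2_J$. Otherwise, choose a power of two $R\leq1/w$ with $Rw/2<\|h\|_J\leq Rw$. Estimating the three terms separately, we bound the contribution by $2\MM_{Rw}f_j+C\MM_w(\nabla f_j)\|h\|_J$. We may thus take
\[
T\ceq C+C\sum_{j\geq1}\Big(\MM_w(D^2f_j)+\frac{\MM_w(\nabla f_j)}w+\sum_{R=2,4,\dots,2^j}\frac{\MM_{Rw}f_j}{R^2w^2}\Big).
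\]
Use Lemma~\ref{lem_max} and the trivial bound $\MM_\rho\psi\leq\|\psi\|_\infty$. Each term has $L^2(\eta)$ norm at most
\[
Cj\,w^{\alpha-1}\big(\min\{R^{-2},\,w^\beta R^{n/2-2}\}+w\big)\lesssim j\,w^{\alpha-1+\beta\min\{1,4/n\}},
\]
where $R=1$ for the first two terms. For $n>4$ we bounded the minimum by the geometric mean with weights $1-\frac4n$ and $\frac4n$. The final exponent is positive, so $T\in L^2(\eta)$.

\emph{Step 2.} Let $X_1,\dots,X_m$ be a $C^{1,\alpha}$ orthonormal frame, cut off away from the curves under consideration. Fix a solution for which~\eqref{eq_taylor} holds for all components of all the $X_i$. Parametrize the corresponding extremal $(x,\lambda)$ by arclength, so that
\[
\dot x=\sum_iu_iX_i(x),\qquad u_i=\langle\lambda,X_i(x)\rangle,\qquad|u|=1,\qquad\dot\lambda=-\sum_iu_i\langle\lambda,DX_i(x)\rangle .
\]
Let $[a,b]$ be a short interval and let $\tilde x$ be an admissible curve from $x(a)$ to $x(b)$ of length at most $b-a$. It stays in the chart, and we parametrize it on $[a,b]$ with a control $|\tilde u|\leq1$. Put $h\ceq\tilde x-x$ and $v\ceq\tilde u-u$. Gronwall's inequality gives $\|h\|_{[a,b]}\lesssim\int_a^b|v|$. Since $h(a)=h(b)=0$, integrating the derivative of $\langle\lambda,h\rangle$ we find
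\[
-\int_a^bu\cdot v=\sum_i\int_a^bv_i\langle\lambda,X_i(\tilde x)-X_i(x)\rangle+\sum_i\int_a^bu_i\langle\lambda,X_i(\tilde x)-X_i(x)-DX_i(x)h\rangle .
\]
We have $-u\cdot v\geq\frac12|v|^2$, because $|\tilde u|\leq|u|$. The first sum is at most $C(\int|v|)^2$. In the second one we return to the parameter $t$. The weights $u_i\lambda$ and the Jacobian $\ell$ are Lipschitz, so~\eqref{eq_parts} and~\eqref{eq_taylor} apply. Therefore
\[
\frac12\int_a^b|v|^2\leq C(1+T)\Big(\int_a^b|v|\Big)^2\leq C(1+T)(b-a)\int_a^b|v|^2 .
\]
If $b-a$ is small in terms of $T$, then $v=0$ and $\tilde x=x$.
\end{proof}

\section{Proof of Theorem~\ref{teo_gen}}\label{sec_gen}

By Proposition~\ref{prop_crit} and the discussion after Lemma~\ref{lem_fam}, it is enough to prove the next lemma. We pass to a free nilpotent group, in the spirit of~\cite{RoSt}, and use the method of convolution powers from~\cite{Christ,RiSt}.

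\begin{lem}
If $\Delta$ has step at most $s$, then every family has a gain $\beta>0$ depending only on $m$ and $s$.
\end{lem}

\begin{proof}
In this proof $c$ denotes positive exponents depending only on $m$ and $s$. We may assume that $w$ is small.

Let $G$ be the free nilpotent group of step $N\ceq2s$ with generators $Z_0,\dots,Z_k$, identified with its Lie algebra. Let $|\cdot|_G$ be a homogeneous norm, and set $Z_\theta\ceq Z_0+\sum_i\theta_iZ_i$. Replacing each $Z_i$ by $Y_i$ in the brackets of length at most $N$ associates a vector field with every $u\in G$. Denote its time-one flow by $x\mapsto x\cdot u$. The Campbell--Baker--Hausdorff formula and its continuous version~\cite{Str} give
\begin{equation}\label{eq_cbh}
(x\cdot u)\cdot u'=x\cdot(uu')+O\big((|u|_G+|u'|_G)^{N+1}\big),\qquad\Gamma(t+\sigma)=\Gamma(t)\cdot\zeta(\sigma)+O(\sigma^{N+1}).
\end{equation}
Here $\zeta$ is the curve in $G$ starting at the identity with left-invariant velocity $Z_{\theta(t+\sigma)}$.

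\emph{Step 1: decomposition.} Fix $\varphi\in C_c^\infty(G)$ with integral $1$, and let $\varphi_r$ be its $L^1$-normalized dilates. For $\psi\in\F_w$ put
\[
\psi_r(x)\ceq\int_G\psi(x\cdot u)\varphi_r(u)\,du .
\]
Clearly $|\psi-\psi_r|\lesssim r/w$. We can also write $\psi=w\operatorname{div}\Psi$ with $|\Psi|\lesssim1$. By the assumption on the step, the differential of $u\mapsto x\cdot u$ near the identity has an invertible $n\times n$ minor involving only coordinates of weight at most $s$. Integrating by parts in these coordinates gives $|\psi_r|\lesssim wr^{-s}$.

Hence, up to an error $O(w^{1/4})$, the function $\psi$ is a sum of $O(|\log w|)$ terms $\psi_{r/2}-\psi_r$ with $w^2\leq r\leq w^{3/(4s)}$. Fix one of them and set
\[
\kappa\ceq\varphi_{r/2}-\varphi_r,\qquad\tau\ceq r^{1-1/(4N)} .
\]
Then $\tau^{N+1}\leq w^{5/4}$. So, at scale $\tau$, the errors in~\eqref{eq_cbh} change the value of $\psi$ by $O(w^{1/4})$.

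\emph{Step 2: freezing the control.} Since $\theta$ is Lipschitz, rescaling by $1/\tau$ shows that, for $0\leq\sigma\leq\tau$, we have $\zeta(\sigma)=\exp(\sigma Z_{\theta(t)})\,e$ with $|e|_G\lesssim\tau^{1+1/N}$. Left translation by $e$ changes $\kappa$ by $O(|e|_G/r)=O(r^{1/(2N)})$ in $L^1$. Thus the mean of $(\psi_{r/2}-\psi_r)(\Gamma)$ over $[t,t+\tau]$ equals $a(\Gamma(t),\theta(t))+O(w^c)$, where
\[
a(x,\theta)\ceq\frac1\tau\int_0^\tau\!\!\int_G\psi\big(x\cdot(\exp(\sigma Z_\theta)u)\big)\kappa(u)\,du\,d\sigma .
\]
Replacing a bounded function by its means over the intervals $[t,t+\tau]\se J$ changes its integral over $J$ by $O(\min\{\tau,|J|\})=O((\tau|J|)^{1/2})$.

By~\eqref{eq_leg}, the law of $(\Gamma(t),\theta(t))$ under $dt\otimes\eta$ has bounded density. It is supported in $\Omega\times Q$, where $\Omega$ is compact and $Q$ is a cube. By the Cauchy--Schwarz inequality on $J$, it remains to prove that
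\begin{equation}\label{eq_a}
\int_\Omega\int_Q|a|^2\,d\theta\,dx\lesssim w^c .
\end{equation}

\emph{Step 3: transference.} For a finite measure $\nu$ on $G$, let $\mathcal R_\nu F(u)\ceq\int F(uu')\,d\nu(u')$. Let $\Pi_\theta F(u)\ceq\frac1\tau\int_0^\tau F(u\exp(\sigma Z_\theta))\,d\sigma$. We claim that
\begin{equation}\label{eq_G}
\int_Q\|\Pi_\theta\mathcal R_\kappa F\|^2_{L^2(G)}\,d\theta\lesssim(r/\tau)^c\|F\|^2_{L^2(G)} .
\end{equation}
Apply this to $F_x(u)\ceq\psi(x\cdot u)\mathbf 1_{\{|u|_G\leq C\tau\}}$. For $|u|_G\leq\tau$, formula~\eqref{eq_cbh} gives
\[
a(x\cdot u,\theta)=\Pi_\theta\mathcal R_\kappa F_x(u)+O(w^{1/4}).
\]
Square, average over these $u$, and integrate over $\theta\in Q$ and over $x$ in a neighbourhood of $\Omega$. The maps $x\mapsto x\cdot u$ are diffeomorphisms close to the identity, so we obtain~\eqref{eq_a}.

\emph{Step 4: proof of~\eqref{eq_G}.} By dilation we may take $\tau=1$. Then $\kappa$ has mean zero, has bounded $L^1$ norm, and is supported within Euclidean distance $O(r')$ of the identity, where $r'$ is the original ratio $r/\tau$.

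The operator $\mathcal A\ceq|Q|^{-1}\int_Q\Pi_\theta^*\Pi_\theta\,d\theta$ is nonnegative and self-adjoint. Hence $\langle\mathcal Af,f\rangle\leq\|\mathcal A^lf\|^{1/l}\|f\|^{2-1/l}$ for every integer $l\geq1$. Moreover $\mathcal A^l=\mathcal R_\nu$, where $\nu$ is the image of the uniform measure on the box $([0,1]^2\times Q)^l$ under the polynomial map
\[
(\sigma_i,\sigma_i',\theta^i)_{i\leq l}\longmapsto\prod_{i=1}^l\exp\big((\sigma_i-\sigma'_i)Z_{\theta^i}\big).
\]
So it suffices to show that $\|\nu*\kappa\|_{L^1}\lesssim(r')^c$.

By the Chow--Rashevskii theorem, for some $l$ depending only on $G$ this map has a Jacobian minor $D$ of order $\dim G$ which is a nonzero polynomial. Cut off smoothly the part of the box where $|D|$, or the distance from the boundary, is less than $\ve$. The discarded mass is $O(\ve^c)$. Integration by parts, using Cramer's rule, shows that the image of the rest has a compactly supported density with $BV$ norm $O(\ve^{-2})$. Therefore $\|\nu*\kappa\|_{L^1}\lesssim\ve^c+r'\ve^{-2}$, and we choose $\ve=(r')^{1/3}$.
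\end{proof}

\section{Proof of Theorem~\ref{teo_jet}}\label{sec_jet}

We consider continuous curves $(y,u):I\to\R^d\times\R^d$ with $\dot y=A(t)u$. Here $A$ is a $d\times d$ matrix of polynomials of degree less than $s$, such that $A(\cdot)^T\xi\not\equiv0$ for every $\xi\neq0$. Given two such curves, $\delta y$ and $\delta u$ denote their differences. We say that a set of curves is \emph{$(L,\rho)$-regular} if any two of its elements satisfy
\begin{equation}\label{eq_reg}
|\delta u(t)-\delta u(t')|\leq L\big(|\delta y(t')|+|t-t'|\,|\delta u(t')|+\rho\big)\qquad\text{whenever }|t-t'|\leq1/L .
\end{equation}
The proof of the following lemma is given in Appendix~\ref{app}.

\begin{lem}\label{lem_avg}
Fix $U,c,\ve>0$, and let $L\geq1$ and $0<w\leq\frac12$. Let $\nu$ be a measure carried by an $(L,w)$-regular set of curves with $|u|\leq U$. Assume that the law of $(y(t),u(t))$ is at most Lebesgue measure for every $t$. If $\psi(t,\cdot)$ has spectrum in $\{c/w\leq|\xi|\leq2/w\}$ for every $t$, then
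\[
\int\Big|\int_I\psi(t,y(t))\,dt\Big|^2d\nu\leq CL\,w^{\frac1s-\ve}\|\psi\|^2_{L^2(I\times\R^d)},
\]
where $C$ depends only on $A$, $I$, $s$, $U$, $c$ and $\ve$.
\end{lem}

Regularity gives averaging by Lemma~\ref{lem_avg}, and averaging will in turn give regularity at a finer scale. As in~\cite{CDL}, this works outside a set of curves of small measure.

\begin{proof}[Proof of Theorem~\ref{teo_jet}]
Use the coordinates and frame~\eqref{eq_jet}. The covectors whose velocity is annihilated by $dt$ form a null set, and $\lambda$ is minimizing if and only if $-\lambda$ is. We may thus work in the setting of Section~\ref{sec_crit}.

Let $\eta$ be a family. We show that, after removing a set of arbitrarily small measure, $\eta$ has every gain $\beta<\frac1{2s}$. The theorem then follows from Proposition~\ref{prop_crit}.

\emph{Step 1: regularity implies averaging.} Let $u\ceq(\theta,(p_{ij})_{j\geq1})\in\R^d$. By~\eqref{eq_leg}, the map $(y,p)\mapsto(y,u)$ is bi-Lipschitz, uniformly in $t$. The equations $\dot y_{ij}=t^j\theta_i$ have the form $\dot y=A(t)u$ with $A$ as above. We claim that, if $\mathcal G$ is an $(L,w)$-regular Borel set of solutions, then
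\begin{equation}\label{eq_step1}
\text{the restriction of $\eta$ to $\mathcal G$ satisfies~\eqref{eq_X} with }\mathsf B=C_\ve Lw^{\frac1s-\ve}.
\end{equation}

Use a smooth Fourier multiplier to split $\psi\in\F_w$ as $\psi_1+\psi_2$, where the $y$-frequency is at least $c/w$ for $\psi_1$ and at most $2c/w$ for $\psi_2$. Lemma~\ref{lem_avg} applies to $\mathbf 1_J(t)\psi_1$, whose squared $L^2$ norm is $O(|J|)$.

If $c$ is small, then $|\xi\cdot(1,v)|\gtrsim1/w$ near the spectrum of $\psi_2$, for all $v$ in a ball containing the velocities $\dot y$. Thus $\psi_2(x)=(1,v)\cdot\nabla_x\Psi(x,v)$ with $|\Psi|+|\pp_v\Psi|\lesssim w$. Differentiating $\Psi(\Gamma,\dot y)$ gives $|\int_J\psi_2(\Gamma)|\lesssim w$. This integral is also $O(|J|)$, so its square is $O(w|J|)$. This proves~\eqref{eq_step1}.

\emph{Step 2: averaging implies regularity.} The frame does not depend on $y$. Setting $\theta_0=1$, we therefore have
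\begin{equation}\label{eq_force}
\dot p=\pp_y\ell=\sum_{a,b}\frac{\theta_a\theta_b}{2\ell}\,\pp_yg_{ab}(\Gamma).
\end{equation}
Let $f$ range over the components of the $\pp_yg_{ab}$, cut off to have compact support, and put
\[
m_j(\Gamma)\ceq\sum_f\big(\MM_{2^{-j}}(\nabla f_j)(\Gamma)+2^j\MM_{2^{-j}}f_j(\Gamma)\big).
\]
Fix $\kappa>0$ with $2\kappa<\alpha+\frac1{2s}-1$. For $L\geq1$ and integers $N\geq0$, define the decreasing sets
\[
\mathcal G_N\ceq\big\{m_j\leq L\,2^{-\kappa j}\,2^{(j-N)^+}\text{ for every }j\geq1\big\}.
\]
Since $m_j\lesssim2^{j(1-\alpha)}$ and $\kappa<\alpha$, the set $\mathcal G_0$ contains all solutions if $L$ is large. We claim that $\mathcal G_N$ is $(CL,2^{-N})$-regular, with $C$ independent of $L$ and $N$.

Take two solutions in $\mathcal G_N$, with projections $\Gamma$ and $\tilde\Gamma$. Let $J$ be the interval with endpoints $t'$ and $t$, and let $D\ceq\|\delta y\|_J$. For $J'\se J$ we have
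\[
\Big|\int_{J'}\big(f_j(\tilde\Gamma)-f_j(\Gamma)\big)\Big|\lesssim\big(m_j(\Gamma)+m_j(\tilde\Gamma)\big)\min\{D,2^{-j}\}\lesssim L2^{-\kappa j}(D+2^{-N}).
\]
Indeed, if $D\leq2^{-j}$ we integrate $\nabla f_j$ along the segment from $\Gamma$ to $\tilde\Gamma$ and use~\eqref{eq_parts}. Otherwise we estimate the two integrals separately. Summing over $j$ and adding the Lipschitz term $f_0$, we get the bound $CL(D+2^{-N})$ for $f$.

The coefficients $\theta_a\theta_b/(2\ell)$ in~\eqref{eq_force} are Lipschitz functions of $(t,y,p)$. Hence~\eqref{eq_parts} gives
\[
\omega\ceq\max_J|\delta p-\delta p(t')|\lesssim L(D+2^{-N})+\int_J\big(|\delta y|+|\delta p|\big).
\]
Let $E\ceq|\delta y(t')|+|J||\delta p(t')|+2^{-N}$. Since $|\delta\dot y|\lesssim|\delta y|+|\delta p|$, Gronwall's inequality yields $D\lesssim E+|J|\omega$. If $L|J|$ is smaller than a suitable constant, it follows that $\omega\lesssim LE$ and $D\lesssim E$.

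Finally, $u$ is a smooth function of $t$, $p$ and the $g_{ab}(t,y)$. Therefore $\delta u=B(t)\delta p+O(|\delta y|)$, where the matrix $B$ is uniformly bounded and uniformly Lipschitz in $t$. So
\[
|\delta u(t)-\delta u(t')|\lesssim\omega+|J||\delta p(t')|+D\lesssim LE .
\]
Since $|\delta p|\lesssim|\delta u|+|\delta y|$, the claim follows.

\emph{Step 3: iteration.} For $j>N$, the set $\mathcal G_N$ is also $(CL2^{j-N},2^{-j})$-regular. By~\eqref{eq_step1} with $\ve$ small and Lemma~\ref{lem_max} with $R=1$,
\[
\int_{\mathcal G_N}m_j^2\,d\eta\lesssim L\,2^{j-N}2^{-4\kappa j}.
\]
A solution in $\mathcal G_N\setminus\mathcal G_{N+1}$ satisfies $m_j>L2^{-\kappa j}2^{j-N-1}$ for some $j>N$. Chebyshev's inequality gives
\[
\eta(\mathcal G_N\setminus\mathcal G_{N+1})\lesssim\frac1L\sum_{j>N}2^{N-j}2^{-2\kappa j}\lesssim\frac{2^{-2\kappa N}}L .
\]
Thus the complement of $\mathcal G\ceq\bigcap_N\mathcal G_N$ has measure $O(1/L)$. The set $\mathcal G$ is $(CL,w)$-regular for every $w$. By~\eqref{eq_step1}, the restriction of $\eta$ to $\mathcal G$ has every gain $\beta<\frac1{2s}$. Letting $L\to\infty$ ends the proof.
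\end{proof}

\section{Proof of Theorem~\ref{teo_sharp}}\label{sec_sharp}

We use a random perturbation for which the second variation is close to a martingale. For the loss of minimality of geodesics in random Riemannian metrics at large scales, see~\cite{LW}.

\begin{proof}[Proof of Theorem~\ref{teo_sharp}]
Assume that $s_1=s$. Let $\mathcal X$ be the closure of $C_c^\infty(\R^n)$ in the $C^{1,\alpha}$ norm. For $\phi\in\mathcal X$, declare the fields $e^{-\phi}Y_i$ orthonormal, so that $\ell=e^\phi\sqrt{1+|\theta|^2}$. With $u$ as in Section~\ref{sec_jet}, the variables $(t,y,u)$ are $C^1$ coordinates on the set of unit covectors whose velocity has positive $t$-component.

For an integer $b\geq1$, let $E_b(\phi)$ be the set of data $(t_0,y_0,u_0)$ of norm at most $b$ with the following property: some solution with these initial data exists on $[t_0,t_0+1/b]$, satisfies $|\theta|\leq b$, and has length-minimizing projection. By the Arzel\`a--Ascoli theorem, this condition is closed jointly in $\phi$ and in the data. Hence the measure $|E_b(\phi)|$ is upper semicontinuous in $\phi$.

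We prove that each open set $\{\phi:|E_b(\phi)|<\ve\}$ is dense. By Baire's theorem, all the $E_b(\phi)$ are then null for some $\phi$. As at the beginning of the proof of Theorem~\ref{teo_jet}, this is enough.

\emph{Step 1: the perturbation.} Fix $b$, a function $\phi_0\in C_c^\infty$, and $\alpha'\in(\alpha,1-\frac1{2s})$. For small $\rho>0$ let $w\ceq\rho^s$ and $t_j\ceq j\rho$. Define $\xi_j\in\R^d$ by
\[
\langle\xi_j,Y_1\rangle=(t-t_j)^{s-1},\qquad\langle\xi_j,Y_i\rangle=0\quad\text{for }i\geq2 .
\]
Let $\chi\in C_c^\infty((0,1/b))$ be nonnegative with integral $1$. Let $\zeta\in C_c^\infty(\R^d)$ equal $1$ near all the positions reached by the curves in the definition of $E_b$. Take independent phases $\omega_j$, uniform in $[0,2\pi]$, and set
\[
\phi\ceq\phi_0+w^{1+\alpha'}\zeta(y)\sum_{|t_j|\leq b+2}\chi\Big(\frac{t-t_j}\rho\Big)\cos\Big(\frac{\xi_j\cdot y}w+\omega_j\Big).
\]
The summands have disjoint supports and $\rho\geq w$, so $\|\phi-\phi_0\|_{C^{1,\alpha}}\lesssim w^{\alpha'-\alpha}$.

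Fix the initial data, and let $\mathcal E$ be the event that they belong to $E_b(\phi)$. We show that $\mathbb P(\mathcal E)\to0$ as $\rho\to0$. By dominated convergence, the expectation of $|E_b(\phi)|$ then tends to $0$, which proves the density.

\emph{Step 2: the second variation.} Since $\phi$ is smooth, the solution is unique. Its restriction to $[t_0,t_j]$ depends only on the $\omega_i$ with $i<j$. On $\mathcal E$, the function $\theta$ is Lipschitz uniformly in $\rho$.

Let $0\neq F\in C_c^\infty((t_0,t_0+1/b))$, and vary $\theta_1$ in the direction $F^{(s)}$. The resulting variation $h$ of $y$ vanishes near both endpoints, because the moments of $F^{(s)}$ of order less than $s$ vanish. By Taylor's formula, $|\xi_j\cdot h(t_j)|=(s-1)!\,|F(t_j)|$.

On $\mathcal E$ the second variation of the length is nonnegative. All its terms are bounded independently of $\rho$, except the one containing $D_y^2(\phi-\phi_0)$. Thus
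\[
w^{\alpha'-1}\sum_j\int\ell\,\chi\Big(\frac{t-t_j}\rho\Big)(\xi_j\cdot h)^2\cos\Big(\frac{\xi_j\cdot y}w+\omega_j\Big)\,dt\leq C_F .
\]
For $t=t_j+\rho\sigma$ with $0\leq\sigma\leq1$, the choice of $\xi_j$ gives
\[
\frac{\xi_j\cdot y(t)}w=\frac{\xi_j\cdot y(t_j)}w+\theta_1(t_j)\frac{\sigma^s}s+O(\rho).
\]
So the $j$-th integral equals $((s-1)!)^2\rho\operatorname{Re}(c_je^{i\omega_j})+O(\rho^2)$, where
\[
c_j\ceq\ell|_{t=t_j}\,F(t_j)^2\,e^{i\xi_j\cdot y(t_j)/w}\int\chi(\sigma)e^{i\theta_1(t_j)\sigma^s/s}\,d\sigma .
\]
We use this definition whenever the solution exists on $[t_0,t_j]$ with $|\theta|\leq b$, and set $c_j\ceq F(t_j)^2$ otherwise. Then $c_j$ depends only on the earlier phases. The exponent in the last integral has modulus at most $1$, so $|c_j|$ is comparable to $F(t_j)^2$, with constants independent of $F$ and $\rho$. Since $1-\alpha'>\frac1{2s}$, on $\mathcal E$ we have
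\begin{equation}\label{eq_S}
S_F\ceq\sum_j\operatorname{Re}(c_je^{i\omega_j})\leq C_F\big(1+w^{1-\alpha'}/\rho\big)=o(\rho^{-1/2}).
\end{equation}

\emph{Step 3: conclusion.} Let $V\ceq\sum_jF(t_j)^4\sim\rho^{-1}\int F^4$, and condition on the phases that precede the support of $F$. The sum $S_F$ is a martingale sum. It has mean zero, second moment comparable to $V$, and fourth moment $O(V^2)$ by Burkholder's inequality. By H\"older's inequality, its positive part has mean at least a constant times $\sqrt V$.

The Paley--Zygmund inequality now gives $c_*>0$, independent of $F$ and $\rho$, such that $S_F\geq c_*\sqrt V$ with conditional probability at least $c_*$. For small $\rho$ this is incompatible with~\eqref{eq_S}. Applying this to $N$ functions $F$ supported in consecutive disjoint intervals, we get
\[
\limsup_{\rho\to0}\mathbb P(\mathcal E)\leq(1-c_*)^N .
\]
Since $N$ is arbitrary, the proof is complete.
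\end{proof}

\appendix

\section{Averaging along regular sets of curves}\label{app}

We prove Lemma~\ref{lem_avg} by induction on the time scale. In a small cell of phase space, the differences of the curves are close to those of a linear model, for which distinct time intervals give almost orthogonal contributions. The scheme is modelled on the induction-on-scales arguments of~\cite{Guth,BBBCF}.

\begin{proof}[Proof of Lemma~\ref{lem_avg}]
For an interval $J\se I$, let $\mu_J(\xi)\ceq\max_{t\in J}|A(t)^T\xi|$. This is a norm. Since $A$ has degree less than $s$,
\begin{equation}\label{eq_mu}
|J|^{s-1}|\xi|\lesssim\mu_J(\xi)\lesssim|\xi| .
\end{equation}
Let $K\ceq\lceil w^{-\ve/(s+3)}\rceil$. Divide $I$ into $O(LK^s)$ intervals of equal length $\tau_0\leq(LK^s)^{-1}$. By the Cauchy--Schwarz inequality, it suffices to prove on each of them the estimate with constant $CK^2w^{1/s}|\log w|^C$.

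On an interval $J$ on which $|u|\leq U'$, the bound on the laws gives the trivial estimate
\begin{equation}\label{eq_triv}
\int\Big|\int_J\psi(t,y(t))\,dt\Big|^2d\nu\lesssim(U')^d\,|J|\,\|\psi\|^2_{L^2(J\times\R^d)} .
\end{equation}
We may therefore assume that $\tau_0>K^2w^{1/s}$. Let $\tau_j\ceq K^{-j}\tau_0$, and let $j_*$ be the first index with $\tau_{j_*}\leq K^2w^{1/s}$. Then $\tau_{j_*}>Kw^{1/s}$, and $j_*$ is bounded in terms of $\ve$ and $s$.

Let $C_0$ be a large constant depending only on $A$ and $I$, and put $D_j\ceq C_0^{j+1}K^s$. For $j\leq j_*$, let $N_j$ be the best constant in the inequality
\[
\int\Big|\int_J\psi(t,y(t))\,dt\Big|^2d\nu\leq N_j\|\psi\|^2_{L^2(J\times\R^d)},
\]
over all intervals $J\se I$ of length $\tau_j$, all $\rho\geq w$, and all $\nu$ and $\psi$ such that:
\begin{enumerate}[(a)]
\item $\nu$ is carried by an $(L,\rho)$-regular set of curves on $J$ with $|u|\leq U+\rho/\tau_j$;
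\item the law of $(y(t),u(t))$ is at most Lebesgue measure for every $t\in J$;
\item $\psi(t,\cdot)$ has spectrum in $\{|\xi|\geq c/w,\ \rho\mu_J(\xi)\leq D_j\}$ for every $t\in J$.
\end{enumerate}
The original data satisfy these conditions with $j=0$ and $\rho=w$.

If the set in (c) is nonempty, then~\eqref{eq_mu} gives
\begin{equation}\label{eq_rho}
\rho\lesssim K^sw\,\tau_j^{1-s}\leq\tau_j .
\end{equation}
Hence $N_{j_*}\lesssim K^2w^{1/s}$ by~\eqref{eq_triv}. It remains to show that
\begin{equation}\label{eq_rec}
N_j\lesssim|\log w|\,N_{j+1}\qquad\text{for }j<j_* .
\end{equation}

Fix $J,\rho,\nu,\psi$ as above and write $\tau\ceq\tau_j$. Decompose $\psi$ orthogonally according to the frequency regions $D_j/2<2^a\rho\mu_J(\xi)\leq D_j$, for $a=0,1,\dots$ By~\eqref{eq_rho} applied to $2^a\rho$, only $O(|\log w|)$ of them occur. Condition (a) persists when $\rho$ increases. At the cost of the logarithm in~\eqref{eq_rec}, we may thus assume that on the spectrum of $\psi$
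\begin{equation}\label{eq_shell}
D_j/2\leq\rho\mu_J(\xi)\leq D_j .
\end{equation}
Let $\mathcal S$ be the class of functions on $J\times\R^d$ that satisfy (c) and~\eqref{eq_shell} and have $L^2$ norm at most $1$. We normalize $\psi$ so that it belongs to $\mathcal S$.

\emph{Step 1: linearization.} Let $t_J$ be the left endpoint of $J$, and set
\[
P(t)\ceq\int_{t_J}^tA,\qquad\mathcal B\ceq\{(z,v)\in\R^{2d}:|(z,\tau v)|\leq\rho\}.
\]
In the regular set, choose a maximal collection of curves $(y_l,u_l)$ such that the points $(y_l(t_J),\tau u_l(t_J))$ are $\rho$-separated. Assign measurably to every curve an index $l$ for which
\[
(z,v)\ceq(y-y_l,u-u_l)(t_J)\in\mathcal B .
\]
Since $L\tau\leq1$, condition~\eqref{eq_reg} holds on all of $J$. It gives
\[
y(t)=y_l(t)+z+P(t)v+e(t),\qquad e(t_J)=0,\qquad|\xi\cdot\dot e|\leq3L\rho\,\mu_J(\xi)\quad\text{for all }\xi .
\]

By John's theorem, there are linear coordinates in which $\{\rho\mu_J\leq D_j\}$ is comparable to the Euclidean unit ball and contained in it. In the dual coordinates we have $\tau|\dot e|\lesssim\tau LD_j\lesssim1$, and every $y$-derivative $\pp^b\psi$ belongs to $\mathcal S$.

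Expand $\psi$ in its Taylor series in $e(t)$. The coefficients satisfy $|e^b|+\tau|\frac d{dt}e^b|\leq C^{|b|}$. For integrable $F$, integration by parts therefore gives
\[
\Big|\int_Je^bF\Big|\leq C^{|b|}\Big(\Big|\int_JF\Big|+\frac1\tau\int_J\Big|\int_{t_J}^tF\Big|\,dt\Big).
\]
The class $\mathcal S$ is stable under truncation in time. By Minkowski's inequality and (b) at time $t_J$, we obtain
\begin{equation}\label{eq_lin}
\int\Big|\int_J\psi(t,y(t))\,dt\Big|^2d\nu\lesssim\sup_{\tilde\psi\in\mathcal S}\sum_l\int_{\mathcal B}\Big|\int_J\tilde\psi\big(t,y_l(t)+z+P(t)v\big)\,dt\Big|^2dz\,dv .
\end{equation}

\emph{Step 2: orthogonality.} Divide $J$ into $K$ intervals $J'$ of length $\tau_{j+1}$. Let $a_{l,J'}(z,v)$ be the innermost integral on the right of~\eqref{eq_lin}, taken over $J'$. Its spectrum consists of points $(\xi,P(t)^T\xi)$, with $t$ in the closure of $J'$ and $\xi$ satisfying~\eqref{eq_shell}.

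Let $\Phi_0$ be a Schwartz function with spectrum in the unit ball and with $|\Phi_0|\geq1$ on the unit ball. Put $\Phi(z,v)\ceq\Phi_0(z/\rho,\tau v/\rho)$. We claim that, for fixed $l$, the spectra of the functions $\Phi a_{l,J'}$ have bounded overlap.

Suppose that $(\xi,t)$ and $(\xi',t')$ give rise to the same frequency. Then $|\xi-\xi'|\leq2/\rho$ and $|P(t)^T\xi-P(t')^T\xi'|\leq2\tau/\rho$. As $|P|\lesssim\tau$, the polynomial $Q(t')\ceq P(t')^T\xi-P(t)^T\xi$ satisfies $|Q(t')|\lesssim\tau/\rho$.

On the other hand, $Q$ has degree at most $s$, and $\max_J|\dot Q|=\mu_J(\xi)\gtrsim K^s/\rho$. Markov's inequality for polynomials gives $\max_J|Q|\gtrsim K^s\tau/\rho$. By Remez's inequality, the set $\{|Q|\leq C\tau/\rho\}\cap J$ has length $O(\tau/K)$. It has $O(1)$ components, so it meets $O(1)$ intervals $J'$. This proves the claim.

By Plancherel's theorem,
\[
\int_{\mathcal B}\Big|\sum_{J'}a_{l,J'}\Big|^2\lesssim\sum_{J'}\int|\Phi|^2|a_{l,J'}|^2 .
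\]
The weight $|\Phi|^2$ is bounded by a combination of indicator functions of translates $\mathcal B+(z_0,v_0)$, with coefficients of sum $O(1)$. Such a translation amounts to replacing $\tilde\psi$ by $\tilde\psi(t,\cdot+z_0+P(t)v_0)$. This function belongs to $\mathcal S$ and does not depend on $l$. Hence the right-hand side of~\eqref{eq_lin} is at most a constant times
\begin{equation}\label{eq_new}
\sup_{\tilde\psi\in\mathcal S}\sum_{J'}\int\Big|\int_{J'}\tilde\psi(t,y(t))\,dt\Big|^2d\nu' .
\end{equation}
Here $\nu'$ is the sum over $l$ of the images of Lebesgue measure on $\mathcal B$ under $(z,v)\mapsto(y_l+z+Pv,\ u_l+v)$.

\emph{Step 3: the new measure.} The curves carrying $\nu'$ solve $\dot y=Au$. Each differs from some $(y_l,u_l)$ by $O(\rho)$ in $y$, and by a constant of size at most $\rho/\tau$ in $u$. If $C_0$ is large, they therefore satisfy (a) on each $J'$, with $j+1$ and $C_0\rho$ in place of $j$ and $\rho$. Condition (c) holds with the same replacements, since $\mu_{J'}\leq\mu_J$.

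At a fixed time $t$, each summand of $\nu'$ has law at most Lebesgue measure. Suppose that the supports of the laws for $l$ and $l'$ meet. Then the difference of the two reference curves satisfies $|\delta y(t)|+\tau|\delta u(t)|\lesssim\rho$. By~\eqref{eq_reg} and $L\tau\leq1$, the same bound holds at $t_J$. By separation, this happens for $O(1)$ indices $l'$ for each $l$. Thus a fixed multiple of $\nu'$ satisfies (b).

It follows that~\eqref{eq_new} is at most
\[
CN_{j+1}\sup_{\tilde\psi\in\mathcal S}\sum_{J'}\|\tilde\psi\|^2_{L^2(J'\times\R^d)}\leq CN_{j+1}.
\]
This proves~\eqref{eq_rec} and the lemma.
\end{proof}

\end{document}
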